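# Boosting XOR-Closed Classes Without Additional Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting a weak learner with advantage $\gamma$ multiplies its sample complexity by a polynomial in $1/\gamma$, and for general concept classes this is unavoidable. Prairie and Tan (2026) showed that closure under $O(\log\frac1\gamma)$-XOR makes the number of *calls* to the weak learner independent of $\gamma$. Their distribution-free booster still draws about $1/\gamma^2$ additional samples.

We show that under the same closure assumption, the sample overhead of efficient boosting is $\Theta(\log\frac1\gamma)$. If the weak learner uses $s$ samples and outputs hypotheses from a class of VC dimension $d$, our booster makes $O(\log\frac1\varepsilon)$ calls and uses $\min\{s,d\}\cdot\log\frac1\gamma\cdot\tilde O(1/\varepsilon)$ samples in total. The dependence on $\gamma$ is optimal: for all learners in terms of $d$, and for black-box boosters in terms of $s$. With longer XORs, one call and no additional samples suffice.

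The main ingredient is an XOR lemma whose reduction uses only $2k$ examples to decode the $k$-XOR. It also shows that list decoding the distributional XOR code takes $\Theta(k/\gamma)$ unlabeled samples.

## 1 Introduction

A boosting algorithm turns a weak learner, whose hypotheses have accuracy $\frac12+\gamma$, into a strong learner, whose hypotheses have accuracy $1-\varepsilon$ [Sch90, Fre95, FS97]. Its two basic costs are calls to the weak learner and labeled samples. Both grow polynomially in $1/\gamma$. For samples, Larsen and Ritzert gave an optimal booster and the following matching lower bound.

> **Theorem** ([LR22]). For small $\gamma$ and $d=\Omega(\log\frac1\gamma)$, there is a concept class that can be $\gamma$-weakly learned with hypotheses of VC dimension $d$, but that takes $\Omega(d/(\gamma^2\varepsilon))$ samples to learn to accuracy $1-\varepsilon$.

Prairie and Tan [PT26] found a way around the corresponding lower bound for calls. A class $\mathcal F=\{\mathcal F_n\}$ is *closed under $k$-XOR* if $f\in\mathcal F_n$ implies $f^{\oplus k}\in\mathcal F_{nk}$, where $f^{\oplus k}(x_1,\dots,x_k)=\prod_j f(x_j)$ for $\pm1$-valued $f$. For $k=O(\log\frac1\gamma)$, they run the weak learner on $f^{\oplus k}$ and list decode its hypothesis. This takes only $O(\log\frac1\varepsilon)$ calls, but each decoding uses $\tilde O(1/\gamma^2)$ samples.

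Does closure under XOR remove the statistical cost of a small advantage, or does it only move that cost into the decoder? We show that it removes all but a logarithmic factor. Below, $s$ is the number of samples used by the weak learner $\mathcal W$, and $d$ is the VC dimension of its hypothesis class (possibly infinite).

> **Theorem 1** (see Theorem 7 for the formal statement). If $\mathcal F$ is closed under $\lceil\log\frac1\gamma\rceil$-XOR, an efficient booster learns $\mathcal F$ to accuracy $1-\varepsilon$ with $O(\log\frac1\varepsilon)$ calls to a $\gamma$-weak learner and a total of
> $$O\Big(\min\{s,d\}\cdot\log\tfrac1\gamma\cdot\frac{\log^2(1/\varepsilon)}{\varepsilon}\Big)$$
> samples.

**Comparison with earlier bounds.** For constant $\varepsilon$, efficient distribution-free boosters have the following sample complexities.

| Booster | Concept classes | Total samples |
|---|---|---|
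| Standard boosting (see [BHKT24]) | all | $\tilde O(s/\gamma^2)$ |
| [LR22] | all | $O(d/\gamma^2)$ |
| [PT26] | XOR-closed | $O(s\log\frac1\gamma+\log^2(\frac1\gamma)/\gamma^2)$ |
| Theorem 1 | XOR-closed | $O(\min\{s,d\}\log\frac1\gamma)$ |

For example, take a weak learner that minimizes empirical error on $s=\Theta(d/\gamma^2)$ samples. Theorem 1 improves on [PT26] by a factor of $1/\gamma^2$, and the strong learner draws far fewer samples than the weak learner asks for. We use no separate unlabeled data.

**Where the parameters are measured.** As in [PT26], we call $\mathcal W$ on the slice $\mathcal F_{nk}$, and $s$, $d$ and $\gamma$ refer to that slice. If they are polynomially bounded, passing from $n$ to $nk$ costs only polylogarithmic factors. In that case the exponent in $\gamma=n^{-O(1)}$ affects the exponent of the running time, but not that of the sample complexity.

**Shorter XORs.** For every $k\le\lceil\log\frac1\gamma\rceil$, our bounds hold with an extra factor of $\gamma^{-O(1/k)}$. So constant arity already brings the overhead below any fixed power of $1/\gamma$.

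### 1.1 One Call and No Additional Samples

Preparing a single input for $\mathcal W$ takes $sk$ examples of $f$. For larger $k$, nothing more is needed.

> **Theorem 2** (see Theorem 6 for the formal statement). If $\mathcal F$ is closed under $k$-XOR for a suitable $k=\Theta(\log(\frac1\gamma)/\varepsilon)$, an efficient distribution-free booster learns $\mathcal F$ to accuracy $1-\varepsilon$ with one call to $\mathcal W$ and $sk$ samples in total.

Theorem 2 is optimal up to a constant factor, and Theorem 1 is optimal up to $O(\log^2\frac1\varepsilon)$.

> **Theorem 3** (see Theorems 8 and 9 for the formal statements). Black-box boosting of XOR-closed classes requires $\Omega(s\log(\frac1\gamma)/\varepsilon)$ samples at any arity, and $\Omega(sk\gamma^{-1/k}/\varepsilon)$ samples at arity $k\le\log\frac1\gamma$. In terms of $d$, a lower bound of $\Omega(d\log(\frac1\gamma)/\varepsilon)$ holds for all learning algorithms.

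### 1.2 The Sample Complexity of Distributional Decoding

Prairie and Tan introduced *distributional codes*, whose decoders see the message distribution only through unlabeled samples. Their decoder for the $k$-XOR code uses $O(k^2\log(\frac1\varepsilon)/\gamma^2)$ samples. We determine the optimal number.

> **Theorem 4** (see Theorem 10 for the formal statement). For $k=\Omega(\log(\frac1\gamma)/\varepsilon)$, approximate list decoding of the distributional $k$-XOR code from agreement $\frac12+\gamma$ takes $\Theta(k/\gamma)$ unlabeled samples.

Our list has size $O(k/\gamma^5)$, larger than their $O(k/\gamma^2)$. Only the logarithm of the list size enters the sample cost of choosing a hypothesis from it.

### 1.3 Other Related Work

**Sample overhead of boosting.** Blanc, Hayderi, Koch and Tan [BHKT24] observe that, in terms of $s$, the overhead of distribution-free boosting is $\Theta(1/\gamma)$ when running time is unrestricted. They ask whether efficient boosters can match this. We go below $1/\gamma$ for XOR-closed classes and make no claim about general ones. Da Cunha, Larsen and Zou [dCLZ26] refine the bound of [LR22] using the $\gamma$-VC dimension of the hypothesis class. Their gains come from the structure of the hypotheses, whereas ours come from the structure of the concepts. For the uniform distribution, where unlabeled samples are free, [PT26] already need only $\tilde O(\log(\frac1\gamma)/\varepsilon)$ additional samples.

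**XOR lemmas.** The classical reductions [Lev87, Imp95, GNW11] use $\mathrm{poly}(1/\gamma)$ labeled examples as advice. Impagliazzo, Jaiswal and Kabanets [IJK06] save advice by reusing sub-tuples of one tuple. The decoder of Impagliazzo, Jaiswal, Kabanets and Wigderson [IJKW10], on which [PT26] build, needs little advice but draws $\mathrm{poly}(1/\gamma)$ fresh inputs. The cube spanned by two tuples, which we use for decoding, appears in the direct sum test of Dinur and Golubev [DG19].

**Resampling.** Running a weak learner on an empirical distribution is standard [Sch90, Fre95]. So are the ideas behind our generalization arguments: sample compression [LW86], its randomized variants [dCLR24], and out-of-bag estimation [Bre96]. Our contribution is a decoder that depends on few enough examples for these arguments to give logarithmic overhead.

## 2 Technical Overview

**Why decoding costs samples.** Suppose $h$ has correlation $\gamma$ with $f^{\oplus k}$ under $\mathcal D^k$. A decoder predicts $f(x)$ by placing $x$ in many tuples and combining the values of $h$ on them. To see a bias of $\gamma$, it takes about $1/\gamma^2$ tuples, and existing decoders fill these with fresh samples. By Theorem 4, no decoder working under $\mathcal D$ can avoid a polynomial cost.

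**Our approach.** We draw a small sample $S$ and run both the weak learner and the decoder under the empirical distribution of $S$, from which further draws are free. This gives a hypothesis that is accurate on $S$. With existing decoders, however, that hypothesis depends on all of $S$, so there is no evident reason for it to generalize. We therefore design a decoder in which each candidate depends on only $2k$ examples besides those shown to $\mathcal W$. The remaining examples form an independent test set for that candidate.

**Decoding from two tuples.** Draw two labeled examples for each of the $k$ coordinates. Choosing one per coordinate gives a cube of $2^k$ tuples. To predict $f(x)$, put $x$ in a coordinate $i$ and let the tuples of the cube vote.

The votes are highly dependent, and their average need not be close to its expectation. We instead show that the average is often *insensitive* to $x$, once multiplied by $f(x)$. Let $F=h\cdot f^{\oplus k}$. Averaging $F$ over a random cube multiplies the squared norm of its degree-$j$ part by $2^{-j}$. The constant part has squared norm at least $\gamma^2$ and is untouched. So the weight that survives has average degree $O(\log\frac1\gamma)$, and a typical coordinate accounts for only an $O(\log(\frac1\gamma)/k)$ fraction of it. On an $\Omega(\gamma^2)$ fraction of cubes, the vote is then right for almost every $x$ or wrong for almost every $x$. We add both it and its negation to the list.

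**The lower bounds.** A weak learner that merely memorizes the points it sees has advantage $\gamma$ on any domain of about $s\log\frac1\gamma$ points. Such a learner tells the booster nothing new. For the bound in terms of $d$, we use hypotheses that are informative only on a random set of density $O(\gamma)$. This sparsity lowers their VC dimension by a factor of $\log\frac1\gamma$.

## 3 Preliminaries

**Notation.** Logarithms are base 2, $\operatorname{sign}(0)=1$, and $0<\gamma,\varepsilon\le\frac1{16}$. The letter $C$ denotes a sufficiently large absolute constant. Concepts and hypotheses are $\pm1$-valued, and we make the usual measurability assumptions. The *correlation* of $g$ with $f$ is $\mathbb E[gf]$. For a sample $S$, we write $\mathcal D_S$ for the distribution of a uniformly random entry.

**Weak learners.** A $\gamma$-weak learner with *confidence* $\pi$ receives $s$ labeled samples from an arbitrary distribution. With probability at least $\pi$, it returns a hypothesis with correlation at least $2\gamma$ with the target. Unless stated otherwise, we assume only $\pi\ge\frac13$. A booster is *efficient* if its running time is polynomial in $n,k,\frac1\gamma,\frac1\varepsilon$ and the time needed to run $\mathcal W$ and evaluate its hypotheses.

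**Distributional decoders** [PT26]. An *$\varepsilon$-approximate $(\frac12-\gamma,L,u)$ list decoder* for the $k$-XOR code receives $h:\mathcal X^k\to\{\pm1\}$ and $u$ unlabeled samples from an unknown $\mathcal D$, and outputs $L$ hypotheses. For every $f$ such that $h$ has correlation above $2\gamma$ with $f^{\oplus k}$ under $\mathcal D^k$, some hypothesis must have error below $\varepsilon$ with probability at least $\frac34$.

**Grids and votes.** An *$r$-grid* is an array $P=(P_{j,a})_{j\in[k],a\in[r]}$ of points. Each $z\in[r]^k$ specifies a *cell* $P_z=(P_{1,z_1},\dots,P_{k,z_k})$. We write $P_z^{i\leftarrow x}$ for this tuple with its $i$-th entry replaced by $x$.

A *random $(r,t)$-vote* for $h$ under $\mathcal D$ is drawn as follows. Choose a grid $P$ with i.i.d. entries from $\mathcal D$, a uniform $i\in[k]$, and independent uniform $z^1,\dots,z^t\in[r]^k$. Set
$$v(x)=\frac1t\sum_{c=1}^t h\big(P_{z^c}^{i\leftarrow x}\big)\prod_{j\ne i}f\big(P_{j,z^c_j}\big).$$
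However large $t$ is, $v$ depends on at most $rk$ labeled examples.

**Standard tools.** Besides the Chernoff, Hoeffding and McDiarmid inequalities and Sauer's lemma, we use the following results.

- *Efron–Stein decomposition* [OD14, §8.3]. A bounded function $F$ on a product probability space $\Omega^k$ can be written as $\sum_{I\subseteq[k]}F_I$. Here $F_I$ depends only on the coordinates in $I$, and integrating out any one of them gives zero. In particular, $F_\emptyset=\mathbb E F$ and $\sum_I\mathbb E F_I^2=\mathbb E F^2$.
- *Uniform convergence* [Tal94]. For a class of VC dimension $d$, a sample of size $O((d+\log\frac1\delta)/\alpha^2)$ estimates all correlations to within $\alpha$, with probability $1-\delta$.
- *Goldreich–Levin* [GL89]. Given queries to a $\pm1$-valued function of $k$ bits, one can list $O(1/\gamma^2)$ parities in time $\mathrm{poly}(k,1/\gamma)$. With probability $0.99$, the list contains every parity whose correlation with the function is at least $\gamma$ in absolute value.

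## 4 Proofs of Theorems 1 and 2

Both boosters rest on the following XOR lemma, which we prove in Section 6.

> **Theorem 5.** Suppose $|\mathbb E_{\mathcal D^k}[h\cdot f^{\oplus k}]|\ge\gamma$. Let $r\ge2$, let $2\log_r(1/\gamma)/k\le q\le\frac12$, and let $t\ge1/(q\gamma^2)$. With probability at least $\gamma^2/4$, a random $(r,t)$-vote $v$ satisfies
> $$\operatorname{Var}_{\mathcal D}(fv)<8rq\cdot\mathbb E_{\mathcal D}[fv]^2.$$

The next lemma converts such a vote into a hypothesis.

**Lemma 4.1.** *Suppose $\operatorname{Var}(fv)<\lambda\,\mathbb E[fv]^2$. For some $\sigma\in\{\pm1\}$:*

*(a) $\operatorname{sign}(\sigma v)$ has error less than $\lambda$.*

*(b) For some $\theta$, $\operatorname{sign}(\sigma v-\theta)$ has correlation at least $1/(1+\lambda)$ with $f$.*

*Proof.* Replacing $v$ by $-v$ if necessary, assume $M=\mathbb E[fv]>0$. Part (a) is Chebyshev's inequality.

For (b), let $\tau=\mathbb E[v^2]/(2M)$ and let $\bar v$ be $v$ clipped to $[-\tau,\tau]$. For uniform $\theta\in[-\tau,\tau]$, we have $\mathbb E_\theta\operatorname{sign}(v-\theta)=\bar v/\tau$. Since $|v-\bar v|\le v^2/(4\tau)$, the expected correlation is at least
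$$\frac1\tau\Big(M-\frac{\mathbb E[v^2]}{4\tau}\Big)=\frac{M^2}{\mathbb E[v^2]}=\frac{M^2}{M^2+\operatorname{Var}(fv)}\ge\frac1{1+\lambda}.\qquad\square$$

A vote takes values in a fixed set of size $t+1$, so in (b) it is enough to try $t+2$ fixed thresholds. We use the following algorithm.

> **Resample**$(m,c,r,q)$
> 1. Draw a labeled sample $S$ of size $m$ from $\mathcal D$.
> 2. Repeat $c$ times: draw $sk$ entries of $S$ with replacement, group them into $s$ tuples labeled by $f^{\oplus k}$, and run $\mathcal W$ on these to obtain a hypothesis $h$.
> 3. For each $h$, draw $\lceil24/\gamma^2\rceil$ random $(r,t)$-votes under $\mathcal D_S$, with $t=\lceil1/(q\gamma^2)\rceil$. Round each vote into candidates as in Lemma 4.1(a) or (b).
> 4. Output a candidate with the fewest mistakes on $S$.

Each call is a valid run of $\mathcal W$ under $\mathcal D_S^k$. If some call succeeds and $q$ is in the range of Theorem 5, then with probability at least $1-e^{-6}$ some vote satisfies the conclusion of that theorem under $\mathcal D_S$.

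The *support* of a candidate is the set of indices of $S$ drawn for its call to $\mathcal W$ or for its grid. The indices and all other coins are independent of $S$. Once they are fixed, the candidate is a function of the entries in its support, and the other entries are independent samples from $\mathcal D$.

> **Theorem 6** (formal statement of Theorem 2). Let $k\ge C\log(\frac1\gamma)/\varepsilon$ and $c\in\{1,2,3\}$. Let $\mathcal F$ be closed under $k$-XOR, and let $\mathcal W$ be a $\gamma$-weak learner for $\mathcal F_{nk}$ with confidence $\pi$. There is an efficient booster that makes $c$ calls to $\mathcal W$, draws exactly $sk$ samples, and learns $\mathcal F_n$ to error at most $\varepsilon$ with probability at least $0.99-(1-\pi)^c$.

*Proof.* Run Resample$(m,c,2,\varepsilon/3200)$ with $m=sk$ and rounding (a). Except with probability $(1-\pi)^c+e^{-6}$, some candidate makes at most $16qm=\varepsilon m/200$ mistakes on $S$.

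A support is formed by at most $(s+2)k\le3m$ independent draws from $[m]$. The expected number of indices outside it is at least $m(1-1/m)^{3m}\ge m/64$. By McDiarmid's inequality, there are at least $m/100$ such indices except with probability $e^{-\Omega(m)}$.

Condition on this event and on the candidate. If the candidate has true error above $\varepsilon$, then by a Chernoff bound it makes at most $\varepsilon m/200$ mistakes outside its support with probability at most $e^{-\varepsilon m/800}$.

There are $O(1/\gamma^2)$ candidates, and $\varepsilon m\ge C\log\frac1\gamma$. So except with probability $0.005$, every candidate with at most $\varepsilon m/200$ mistakes on $S$ has true error at most $\varepsilon$. $\square$

> **Theorem 7** (formal statement of Theorem 1). Let $1\le k\le\lceil\log\frac1\gamma\rceil$. Let $\mathcal F$ be closed under $k$-XOR, and let $\mathcal W$ be a $\gamma$-weak learner for $\mathcal F_{nk}$ that uses $s$ samples and a hypothesis class of VC dimension $d\ge1$. There is an efficient booster that learns $\mathcal F_n$ to error at most $\varepsilon$ with probability $0.9$, using $O(\gamma^{-8/k}\log\frac1\varepsilon)$ calls and
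> $$O\Big(\gamma^{-20/k}\cdot\min\{s,d\}\cdot\log\tfrac1\gamma\cdot\frac{\log^2(1/\varepsilon)}\varepsilon\Big)$$
> samples.

As in [PT26], we first build a learner with a large advantage and then boost it in the usual way.

**Lemma 4.2.** *In the setting of Theorem 7, let $r=\lceil\gamma^{-4/k}\rceil$, $\alpha=1/(1+4r)$, and $m=\lceil C\min\{s,d\}\log(\frac1\gamma)/\alpha^2\rceil$. With probability at least $\frac12$, Resample$(m,3,r,\frac12)$ with rounding (b) outputs a hypothesis with correlation at least $\alpha/2$ under $\mathcal D$.*

**Lemma 4.3.** *Suppose that, under every distribution, a learner $\mathcal W'$ with $m$ samples achieves correlation $\beta\in(0,1]$ with probability at least $\frac12$. Then an efficient booster achieves error $\varepsilon$ with probability $0.9$, using $O(\log(\frac1\varepsilon)/\beta^2)$ calls to $\mathcal W'$ and $O(m\log^2(\frac1\varepsilon)/(\beta^3\varepsilon))$ samples.*

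Theorem 7 follows by taking $\beta=\alpha/2=\Omega(\gamma^{4/k})$.

### 4.1 Proof of Lemma 4.2

The choice of $r$ gives $2\log_r(1/\gamma)/k\le\frac12$. Hence, with probability at least $1-(2/3)^3-e^{-6}>0.7$, some candidate has correlation at least $\alpha$ on $S$. It remains to show that, with probability $0.9$, none of the $O(\gamma^{-4})$ candidates has empirical correlation exceeding its true correlation by more than $\alpha/2$. Note that deleting at most $\alpha m/8$ entries of $S$ changes an empirical correlation by at most $\alpha/4$.

*Case $s\le d$.* A support has at most $(s+r)k\le\alpha m/8$ indices. On the other entries, Hoeffding's inequality bounds the probability of an excess of $\alpha/4$ by $e^{-\alpha^2m/64}$. A union bound over the candidates finishes this case.

*Case $d<s$.* For a given candidate, fix its grid, coordinate, cells, sign and threshold, but not $h$. As $h$ ranges over the hypothesis class of $\mathcal W$, the candidate ranges over a class $\mathcal G$. Its value at a point is determined by the values of $h$ on $t$ tuples. By Sauer's lemma, $\mathcal G$ induces at most $(ewt/d)^d$ patterns on $w\ge d$ points. So $\mathcal G$ has VC dimension $O(d\log t)=O(d\log\frac1\gamma)$.

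The class $\mathcal G$ depends on at most $rk\le\alpha m/8$ entries of $S$. Apply uniform convergence to the other entries, with accuracy $\alpha/4$ and failure probability a small constant times $\gamma^4$. A union bound over the candidates completes the proof. $\square$

### 4.2 Proof of Lemma 4.3

We run AdaBoost [FS97] with a fixed step size. Let $T=\lceil2\ln(4/\varepsilon)/\beta^2\rceil$, $R=40T$ and $\kappa=Rm$. Draw a sample $S=(x_1,\dots,x_N)$ with $N=\lceil C\beta T\kappa/\varepsilon\rceil\ge2\kappa$.

Give index $a$ the weight $\exp(-\beta f(x_a)\sum_g g(x_a))$, where the sum is over the hypotheses accepted so far. In each of $R$ rounds, draw $m$ indices in proportion to their weights and run $\mathcal W'$ on those entries. Accept its output if the weighted correlation is at least $\beta$ and fewer than $T$ hypotheses have been accepted. Finally, output the majority of the accepted hypotheses.

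*Training error.* Reaching $T$ acceptances takes at most $2T$ rounds in expectation, so it happens within $R$ rounds with probability at least $0.95$. Each acceptance multiplies the total weight by at most $\cosh\beta-\beta\sinh\beta\le1-\beta^2/2$. A misclassified index has weight at least $1$. So the majority makes at most $Ne^{-T\beta^2/2}\le\varepsilon N/4$ mistakes.

*Generalization.* Fix the coins $\omega$ of all runs of $\mathcal W'$ and a sequence $\iota\in[N]^\kappa$ of drawn indices. The $R$ resulting hypotheses depend only on the entries named in $\iota$. Call $(S,\iota,\omega)$ *misleading* if the majority of some subset of these hypotheses has true error above $\varepsilon$ but at most $\varepsilon N/4$ mistakes on $S$. At least $N/2$ entries are not named in $\iota$. By a Chernoff bound, a random $S$ makes the triple misleading with probability at most $2^Re^{-\varepsilon N/16}$.

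In the algorithm, $\iota$ depends on $S$. However, all weights lie in $[e^{-\beta T},e^{\beta T}]$, so $\Pr[\iota\mid S,\omega]\le(e^{2\beta T}/N)^\kappa$ for every $\iota$. Summing over $\iota$, the actual triple is misleading with probability at most
$$e^{2\beta T\kappa}\cdot2^R\cdot e^{-\varepsilon N/16}\le0.05.$$
Since $N=O(m\beta T^2/\varepsilon)$, the lemma follows. $\square$

## 5 Proof of Theorem 3

### 5.1 In Terms of the Weak Learner's Sample Size

A *black-box booster* over $\{\pm1\}^n$ is not told the concept class. It receives labeled samples, may call $\mathcal W$ on any $s$ labeled tuples of a common arity, and may evaluate the returned hypotheses as oracles. Its queries mention at most $2^{n/2}$ domain points in total. Its final hypothesis may evaluate the returned hypotheses without limit, but may not call $\mathcal W$. The boosters of Section 4 have this form.

> **Theorem 8.** Let $\gamma\le\frac1{64}$, and let $n$ be large in terms of the other parameters. Suppose a black-box booster achieves error $\varepsilon$ with probability $\frac23$, for every XOR-closed class and every $\gamma$-weak learner with $s$ samples. Then it uses $\Omega(s\log(\frac1\gamma)/\varepsilon)$ samples. If its calls have arity at most $k\le\log\frac1\gamma$, it uses $\Omega(sk\gamma^{-1/k}/\varepsilon)$ samples.

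*Proof.* For the first bound, let $N=\lfloor s\log\frac1{8\gamma}\rfloor$. For the second, we may assume $(8\gamma)^{-1/k}\ge e$, since otherwise it follows from the first. In that case let $N=\lfloor(sk/e)(8\gamma)^{-1/k}\rfloor\ge sk$. We show that $N/(800\varepsilon)$ samples do not suffice.

Fix a point $x_0$, and let $K$ be a random set of $N$ other points. Let $f$ be uniformly random on $K$ and equal to $1$ elsewhere. The class is $\{f^{\oplus j}:j\ge1\}$.

*The weak learner.* Given $s$ tuples of arity $j$, let $U$ be the set of points of $K$ that occur in them. Say that $U$ *covers* a tuple if all of the tuple's entries from $K$ lie in $U$. The weak learner picks a random sign $b$. It returns the hypothesis that equals $f^{\oplus j}$ on covered tuples and $b$ on the rest.

The number of possible sets $U$ is at most $2^N$ in the first case and $(eN/sk)^{sk}$ in the second. Both are at most $(8\gamma)^{-s}$. Under any distribution on tuples, a fixed set that covers mass below $2\gamma$ covers all $s$ samples with probability at most $(2\gamma)^s$. The actual $U$ always covers all the samples. So it covers mass at least $2\gamma$, except with probability $4^{-s}$.

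With probability at least $\frac12$, the sign $b$ is correct on at least half of the uncovered mass. Thus this is a $\gamma$-weak learner with confidence at least $\frac38$.

*The booster.* Let $\mathcal D$ spread mass $8\varepsilon$ uniformly over $K$ and put the rest on $x_0$. Let $K_0$ be the set of points of $K$ in the booster's sample. By Markov's inequality, $|K_0|\le N/2$ with probability at least $0.98$.

Consider the run in which all oracles use $K_0$ in place of $K$, with $f$ set to $1$ outside $K_0$. Its queries depend only on the sample and the coins, and given these, $K\setminus K_0$ is a uniformly random set of the remaining points. So the queries avoid $K\setminus K_0$ except with probability $O(N2^{-n/2})$. When they avoid it, the real run receives the same answers.

On this event, every returned hypothesis has $U\subseteq K_0$. The final hypothesis is then determined by $K$, the labeled sample and the coins, and so is the event itself. The labels on $K\setminus K_0$ are independent of all of these. With conditional probability at least $\frac12$, the final hypothesis is wrong on at least half of those labels, which gives error at least $2\varepsilon$.

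The booster therefore fails with probability at least $0.49-o(1)>\frac13$, and the same holds for some fixed $K$ and $f$. $\square$

**Remark 5.1.** The proof uses no property of XOR, so it applies to closure under any function of the labels $f(x_1),\dots,f(x_j)$.

The first bound also holds for weak learners with confidence $0.99$, provided $\gamma\ge s^{-O(1)}$ and $s$ is large. Let $\gamma'=\max\{\gamma,C/\sqrt s\}$. Run the construction with advantage $2\gamma'$ on half of the samples, and use the other half to choose the empirically better $b$. By Hoeffding's inequality, this loses at most $\gamma'$ in advantage with high probability. Finally, $\log\frac1{\gamma'}=\Omega(\log\frac1\gamma)$.

### 5.2 In Terms of VC Dimension

> **Theorem 9.** Let $\gamma\le2^{-18}$, $k\ge1$ and $d\ge C\log(k\log\frac1\gamma)$. There is a class whose $k$-XORs are $\gamma$-weakly learnable, with confidence $0.99$ and hypotheses of VC dimension at most $d$, but which no algorithm learns to error $\varepsilon$ with fewer than $\Omega(d\log(\frac1\gamma)/\varepsilon)$ samples.

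*Proof.* Let $\Lambda=\lfloor1/(4\gamma)\rfloor\ge2^{16}$ and $N=\lfloor\frac d{16}\log\Lambda\rfloor-1$. The class consists of all functions on $[N]$, and learning it takes $\Omega(N/\varepsilon)$ samples [EHKV89].

For each $f$ independently, color the elements of $[N]^k$ independently and uniformly with $\Lambda$ colors. For each $f$, color $j$ and sign $b$, let $\mathcal H$ contain the function that equals $f^{\oplus k}$ on color class $j$ of $f$'s coloring and equals $b$ elsewhere.

Under any distribution, some color class has mass at least $4\gamma$. With the better choice of $b$, this gives correlation at least $4\gamma$. So if $\mathcal H$ has VC dimension at most $d$, minimizing empirical error on $O(d/\gamma^2)$ samples is a $\gamma$-weak learner.

To bound the dimension, fix a set $Y$ of $d$ tuples. Call $f$ *crowded* if its coloring gives one color to at least $d/4$ elements of $Y$. These events are independent across $f$, and each has probability at most
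$$2^d\Lambda^{1-d/4}\le\Lambda^{-d/16}\le2^{-N-1}.$$
At least $2^{d-1}$ sign patterns on $Y$ take each sign at least $d/4$ times. Such a pattern can come only from a crowded $f$. Each $f$ supplies at most $8$ of them, from at most four colors and two signs.

Shattering $Y$ therefore requires $w=2^{d-4}$ crowded functions. This has probability at most $\binom{2^N}{w}2^{-(N+1)w}\le2^{-w}$. There are at most $N^{kd}$ sets $Y$, and our assumption on $d$ gives $w>kd\log N$. So for some choice of colorings, no set of $d$ tuples is shattered. $\square$

## 6 Sample-Efficient List Decoders for the XOR Code

Theorem 5 and the upper bound of Theorem 4 both follow from one calculation about random grids.

**Lemma 6.1.** *Let $F:\Omega^k\to[-1,1]$ satisfy $|\mathbb E_{\nu^k}F|\ge\gamma$, and let $P$ be an $r$-grid with i.i.d. entries from $\nu$, where $r\ge2$. Define*
$$A=\mathbb E_zF(P_z),\qquad G_i(x)=\mathbb E_zF(P_z^{i\leftarrow x}),\qquad M_i=\mathbb E_{x\sim\nu}G_i(x),\qquad V_i=\operatorname{Var}_{x\sim\nu}G_i(x),$$
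*and $Z=\mathbb E_PA^2$. Then $Z\ge\gamma^2$, and there are $p_1,\dots,p_k\ge0$ with*
$$\mathbb E_PM_i^2=(1-p_i)Z,\qquad\mathbb E_PV_i=rp_iZ,\qquad\sum_ip_i\le2\log_r\tfrac1\gamma.$$

*Proof.* Let $F=\sum_IF_I$ be the Efron–Stein decomposition, and put $w_I=\mathbb E F_I^2$. Consider the random variables $F_I(P_z)$, indexed by $I\subseteq[k]$ and $z\in[r]^I$. They are pairwise orthogonal. Indeed, for any two of them, some grid entry is an argument of exactly one, and integrating out that entry gives zero.

The component $F_I$ contributes to $A$ an average of $r^{|I|}$ of these variables. Hence
$$Z=\sum_Ir^{-|I|}w_I\ge w_\emptyset\ge\gamma^2.$$
The quantity $M_i$ consists of the same averages for the sets $I\not\ni i$. The difference $G_i(x)-M_i$ consists of the components with $I\ni i$, each averaged over $r^{|I|-1}$ cells. The same orthogonality, now over both $P$ and $x$, gives
$$\mathbb E_PM_i^2=\sum_{I\not\ni i}r^{-|I|}w_I,\qquad\mathbb E_PV_i=r\sum_{I\ni i}r^{-|I|}w_I.$$
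Let $\mathbf I$ be a random set with $\Pr[\mathbf I=I]=r^{-|I|}w_I/Z$, and put $p_i=\Pr[i\in\mathbf I]$. This gives the two identities. By Jensen's inequality,
$$r^{\sum_ip_i}=r^{\mathbb E|\mathbf I|}\le\mathbb E\,r^{|\mathbf I|}=\frac{\sum_Iw_I}Z\le\frac1{\gamma^2}.\qquad\square$$

### 6.1 Proof of Theorem 5

Apply Lemma 6.1 to $F=h\cdot f^{\oplus k}$ and $\nu=\mathcal D$. The average of the $p_i$ is at most $q$. Since $f(x)v(x)=\frac1t\sum_cF(P_{z^c}^{i\leftarrow x})$, for fixed $P$, $i$ and $x$ this quantity has mean $G_i(x)$ and variance at most $1/t$ over the choice of cells.

Let $M=\mathbb E_{\mathcal D}[fv]$ and $V=\operatorname{Var}_{\mathcal D}(fv)$, and take expectations over the whole vote, including $i$. By Jensen's inequality,
$$\mathbb E M^2\ge\mathbb E M_i^2\ge(1-q)Z\ge Z/2.$$
Since $V\le\mathbb E_{\mathcal D}(fv-M_i)^2$,
$$\mathbb E V\le\mathbb E V_i+1/t\le rqZ+q\gamma^2\le2rqZ.$$
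So $M^2-V/(8rq)$ has expectation at least $Z/4\ge\gamma^2/4$. It never exceeds $1$, and therefore it is positive with probability at least $\gamma^2/4$. $\square$

### 6.2 Proof of Theorem 4

> **Theorem 10** (formal statement of Theorem 4).
>
> (a) For $k\ge C\log(\frac1\gamma)/\varepsilon$, the $k$-XOR code has an efficient $\varepsilon$-approximate $(\frac12-\gamma,\,O(k/\gamma^5),\,O(k/\gamma))$ list decoder.
>
> (b) For every $k$ and $L$, there is a finite domain on which every $\varepsilon$-approximate $(\frac12-\gamma,L,u)$ list decoder has $u>k/(16\gamma)$, regardless of its running time.

Theorem 5 would call for $\Theta(1/\gamma^2)$ independent grids. To use only $O(1/\gamma)$, we search inside each one.

Fix $f$ such that $F=h\cdot f^{\oplus k}$ has mean at least $2\gamma$, and let $\ell=\log\frac1\gamma$. Let $B$ be a $2$-grid with i.i.d. entries from $\mathcal D$. An array $Q\in[2]^{k\times2}$ selects the *subgrid* $P_{j,a}=B_{j,Q_{j,a}}$. Define $A$ and $G_i:\mathcal X\to[-1,1]$ from $F$ and $P$ by the formulas of Lemma 6.1, and set
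$$e_i=\Pr_{x\sim\mathcal D}\big[|G_i(x)-A|>|A|/2\big].$$
Call $(B,Q)$ *good* if $|A|\ge\gamma/2$ and $e_i\le1024\ell/k$ for some $i$.

**Lemma 6.2.** *Let $k\ge256\ell$. With probability at least $\gamma/2$ over $B$, both $\mathbb E_zF(B_z)\ge\gamma$ and $\Pr_Q[(B,Q)\text{ is good}]\ge\gamma^2/8$, where $Q$ is uniform.*

We first deduce the theorem.

*Proof of Theorem 10(a).* The decoder draws $O(1/\gamma)$ independent grids $B$, using $O(k/\gamma)$ samples. With probability $0.99$, one of them satisfies the conclusion of Lemma 6.2. The decoder treats all grids alike, and we follow this one.

As a function of $z\in[2]^k$, the value $f^{\oplus k}(B_z)$ is, up to sign, the parity on $T=\{j:f(B_{j,1})\ne f(B_{j,2})\}$. This parity has correlation at least $\gamma$ in absolute value with $z\mapsto h(B_z)$. So with probability $0.99$, the Goldreich–Levin algorithm lists $T$ among $O(1/\gamma^2)$ sets. The set $T$ determines the labels of $B$ up to one sign per row, and hence determines any vote on a subgrid up to a global sign.

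For each listed set, the decoder draws $O(1/\gamma^2)$ random subgrids. For each subgrid and each $i\in[k]$, it forms a vote $v$ with $t=\lceil C/(\varepsilon\gamma^2)\rceil$ random cells, and it outputs $\operatorname{sign}(v)$ and $\operatorname{sign}(-v)$. The whole list has size $O(k/\gamma^5)$.

With probability $0.99$, one of the subgrids drawn for the correct $T$ is good. Take a coordinate $i$ witnessing this, and let $v$ be its vote with the true labels. The listed hypothesis $\operatorname{sign}(Av)$ can err at $x$ only if
$$|G_i(x)-A|>|A|/2\qquad\text{or}\qquad|f(x)v(x)-G_i(x)|\ge\gamma/4.$$
The first event has mass $e_i\le\varepsilon/2$. By Chebyshev's inequality, the second has expected mass at most $16/(t\gamma^2)$, so its mass is below $\varepsilon/2$ with probability $0.99$. The decoder succeeds with probability at least $0.96$. $\square$

*Proof of Theorem 10(b).* Let $N$ be large and even. The domain consists of $[N]$ together with one *key* for each balanced function $g:[N]\to\{\pm1\}$. Let $f_g$ equal $g$ on $[N]$ and $1$ on all keys. Let $\mathcal D_g$ put mass $4\gamma/k$ on the key of $g$ and spread the rest uniformly over $[N]$.

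We use the same received word $h$ for every $g$. On a tuple that contains a key, $h$ equals $f_{g'}^{\oplus k}$, where $g'$ is the function named by the first key. On all other tuples, $h=1$. Because $g$ is balanced, tuples without a key contribute nothing to the correlation of $h$ with $f_g^{\oplus k}$ under $\mathcal D_g^k$. That correlation is therefore $1-(1-4\gamma/k)^k\ge1-e^{-4\gamma}>2\gamma$.

Choose $g$ uniformly. If $u\le k/(16\gamma)$, the decoder's samples contain a key with probability at most $\frac14$. Otherwise its list is independent of $g$. A hypothesis with error below $\varepsilon$ must agree with $g$ on at least an $\frac{11}{12}$ fraction of $[N]$, which has probability $2^{-\Omega(N)}$. So the decoder succeeds with probability at most $\frac14+L2^{-\Omega(N)}<\frac34$. $\square$

*Proof of Lemma 6.2.* The quantity $\mathbb E_zF(B_z)$ has mean at least $2\gamma$ and is at most $1$. So it is at least $\gamma$ with probability at least $\gamma$. Call such a grid $B$ *rich*.

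Let $J=\{i:Q_{i,1}=Q_{i,2}\}$. For $i\in J$, let $y_i$ be the entry in row $i$ of $B$ that the subgrid omits. Call $(B,Q)$ *stable* if $|A|\ge\gamma/2$ and at most $128\ell$ indices $i\in J$ satisfy $|G_i(y_i)-A|>|A|/2$.

*Rich grids have many stable subgrids.* Fix a rich $B$. Apply Lemma 6.1 to the function $z\mapsto F(B_z)$, with $\Omega=[2]$, uniform $\nu$, $r=2$, and random grid $Q$. For $i\in J$, the variance $V_i$ in this application is that of the two values $A$ and $G_i(y_i)$, namely $(G_i(y_i)-A)^2/4$. Thus, with $Z=\mathbb E_QA^2\ge\gamma^2$,
$$\mathbb E_Q\sum_{i\in J}(G_i(y_i)-A)^2\le4\sum_i\mathbb E_QV_i\le16\ell Z.$$
It follows that
$$A^2-\frac1{32\ell}\sum_{i\in J}(G_i(y_i)-A)^2$$
has mean at least $\gamma^2/2$. As it is at most $1$, it is at least $\gamma^2/4$ with probability at least $\gamma^2/4$. Whenever this happens, $(B,Q)$ is stable.

*Stable subgrids are almost always good.* Now let both $B$ and $Q$ be random. By Hoeffding's inequality, $|J|<k/4$ with probability at most $e^{-k/8}\le\gamma^{32}$.

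Condition on $Q$ and on the entries of $B$ that it selects. This fixes $A$, the functions $G_i$ and the numbers $e_i$, while the points $y_i$ for $i\in J$ remain independent samples from $\mathcal D$. Suppose $|J|\ge k/4$ and $|A|\ge\gamma/2$, but the pair is not good. Then $\sum_{i\in J}e_i>256\ell$, and by a Chernoff bound the pair is stable with probability at most $e^{-32\ell}\le\gamma^{32}$.

So $(B,Q)$ is stable but not good with probability at most $2\gamma^{32}$. By Markov's inequality, the grids $B$ for which more than a $\gamma^2/8$ fraction of subgrids are stable but not good have probability at most $16\gamma^{30}\le\gamma/2$. Every other rich grid satisfies the conclusion of the lemma. $\square$
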